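# Optimal Inductive Inference of Invariant Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lemmon bounded the number of failed oracle queries needed to learn a sliding mode in $\Re^n$ by $2(n-1)\ln\epsilon^{-1}$, where $\epsilon$ is the volume of the smallest ellipsoidal cone around the target set. His argument requires that each failure yield a halfspace containing the target. Under that condition, this paper shows that the optimal number of failures has order $\ln\epsilon^{-1}+n\ln(1+\ln\epsilon^{-1})$, up to an additive constant, for all $n$ and $\epsilon$. The deterministic complexity is also determined, up to absolute constants, for every open convex target cone that is known up to a linear map of condition number two. An example shows that the halfspace condition cannot be dropped when experiments may be made at arbitrary states.

## 1 Introduction

Let $f^+$ and $f^-$ be unknown smooth vector fields on $\Re^n$, $n\ge2$, and consider the variable structure system

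$$\dot x=\begin{cases}f^-(x)&\text{if } s'x>0\\ 0&\text{if } s'x=0\\ f^+(x)&\text{if } s'x<0.\end{cases}\tag{1}$$

The pair $f^\pm$ is the **plant**, and the designer chooses the switching surface $H_s=\{x:s'x=0\}$. Let $\mathcal A_1$ be the set of $s\neq0$ such that $(s'x)(s'\dot x)<0$ at every $x\notin H_s$. This is the usual Lyapunov test for a sliding mode.

Lemmon [1] proposed to search for such an $s$ by trying hypotheses on the plant and making an ellipsoid update after each failed test. Suppose that the smallest ellipsoidal cone around $\mathcal A_1$ has volume $\epsilon$ relative to the initial cone, and put $L=\ln\epsilon^{-1}$. His main theorem bounds the number of failures by $2(n-1)L$. Its proof needs each failure to give a halfspace containing the target. That property is called **soundness** here. It is asserted in Lemma 2 of [1], but it is not automatic, so it will be an explicit hypothesis below.

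Given soundness, other cutting plane methods apply, and some have been used to learn control Lyapunov functions [2]. The center of gravity [3], inscribed ellipsoid [4, 5] and volumetric [6] methods guarantee $O(L+n\ln n)$ failures. The second term arises because a simplex fills only a fraction $n^{-\Theta(n)}$ of its enclosing ellipsoid. If the target contains a ball of radius $r$ centered in the unit ball, the perceptron bound is $r^{-2}$ [7], and Obozov and Gasnikov [8] have shown that the optimal order is $1+n\ln(1+1/(nr^2))$. A target with parameter $\epsilon$ may, however, have $r$ of order $\epsilon/n$. In terms of $\epsilon$, the best of these guarantees is $O(\min\{nL,\ L+n\ln n\})$.

The first result of this paper is that, for sound oracles, the correct order is

$$\Lambda=L+\frac n2\ln(1+6L).\tag{2}$$

A deterministic protocol that does not know $\epsilon$, and solves one convex program per failure, fails at most $11(\Lambda+1)$ times. No protocol, even a randomized one, improves on this by more than absolute constants. As $n$ and $L$ both tend to infinity, the deterministic optimum eventually lies between $1.44\Lambda$ and $2.19\Lambda$.

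The order (2) is smaller than the earlier guarantees when $L\to\infty$ and $L=n^{o(1)}$. For instance, at $\epsilon=1/n$ it is $n\ln\ln n$ in place of $n\ln n$. When $L=O(1)$ or $L\ge n^{\Omega(1)}$, the lower bound shows that the earlier order cannot be improved.

The second result removes the restriction to a single parameter such as volume or radius. For *every* open convex cone $K$, an explicit quantity $\Psi(K)$ equals, up to absolute constants, the deterministic complexity of learning a target $MK$, where $M$ is unknown and has condition number at most two. One protocol attains this for all $K$ without being told $K$. Freund and Vera [9] earlier related geometry to oracle complexity through families of hard instances. The lower bound here holds for each prescribed shape.

The protocol is stated in Section 2, and its oracles and update rules are analyzed in Section 3. Section 4 contains the upper and lower bounds. Section 5 gives a plant for which soundness fails, and Section 6 is a summary.

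## 2 Invariant Subspace Identification Algorithm

Write $d=n-1$. Let $B$ denote the closed Euclidean unit ball and $\gamma$ the standard Gaussian measure, in the dimension indicated by the context. The protocol has the same four components as that of [1].

- **Hypothesis:** The protocol keeps a polyhedral cone $P$ and a vector $s\neq0$, which defines the current switching surface.
- **Experiment:** The system is observed at, or released from, a state $x\notin H_s$. This state may be chosen adversarially after $s$ is known.
- **Oracle Query:** The oracle answers MAYBE or FALSE. A FALSE answer is a *failure*, and it comes with a *cut*, which is a vector $a$ such that $a's\le0$.
- **Update:** After a failure, $P$ is intersected with $\{z:a'z\ge0\}$ and $s$ is moved to a center of $P$.

To define the centers, put

$$J(S)=\sum_j\left(\frac{\sigma_j^2-1}{2}-\ln\sigma_j\right)\ge0$$

for an invertible matrix $S$ with singular values $\sigma_j$. Let $K$ be a convex cone with nonempty interior. A pair $(m,S)$ is *feasible* for $K$ if $m+SB\subset\overline K$, and its *cost* is $\frac12|m|^2+J(S)$. Define

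$$\Psi(K)=\min\left\{\tfrac12|m|^2+J(S):\ m+SB\subset\overline K\right\}.\tag{3}$$

By polar decomposition, $S$ may be taken symmetric positive definite. The problem is then strictly convex with compact sublevel sets, so it has a unique minimizer. For $P=\{z:a_i'z\ge0\text{ for all }i\}$, the constraints are $a_i'm\ge|Sa_i|$.

1. **Initialize:** Let $C_0$ be a closed convex ellipsoidal cone known to contain the target. Let $s_0$ be the coordinate along its axis, and rescale the other coordinates so that
$$C_0=\{(s_0,y):|y|\le d\,s_0\}.\tag{4}$$
States are transformed dually, so that $s'x$ is unchanged. Set $P=\Re^n$ and $s=e_0=(1,0,\dots,0)$.
2. **Experiment and Query:** Make experiments until the oracle answers FALSE, with cut $a$.
3. **Update:** Replace $P$ by $P\cap\{z:a'z\ge0\}$.
4. **Form Hypothesis:** Use one of the following rules throughout.
   - *Ellipsoid rule.* Find a feasible pair $(\hat m,\hat S)$ for $P$ with cost at most $\Psi(P)+10^{-5}$, and set $s=\hat m$.
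   - *Centroid rule.* Set $s$ equal to the mean of $\gamma$ conditioned on $P$.
5. **Loop:** Return to step 2.

Neither center is new. Problem (3) is a hard-constraint form of the Gaussian margin machine of Crammer, Mohri and Pereira [10]. The conditional mean is the Bayes point, whose connection with Grünbaum's inequality is used in [11]. The bound (2) comes from combining these centers with the stretching by $d$ in (4).

## 3 Algorithm Components

**Definition 1** *An oracle is* **sound** *for a nonempty set $\mathcal A$ if every cut $a$ that it returns is nonzero and satisfies $a'z\ge0$ for all $z\in\mathcal A$.*

Two oracles will be considered. In both, $\sigma=\mathrm{sgn}(s'x)$.

The **invariance oracle** of [1] answers FALSE when $(s'x)(s'\dot x)\ge0$. Its cut is $a=-\sigma\dot x$. Put

$$\mathcal A_0=\{z:\ z'f^-(x)<0<z'f^+(x)\text{ for all }x\}\subset\mathcal A_1,$$

and call the plant **definite** if $\mathcal A_0=\mathcal A_1\ne\emptyset$.

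The **timed oracle** has a set $X$ of initial states and a deadline $\tau$. The flows of $f^\pm$ from $X$ are assumed to exist up to time $\tau$. The oracle answers FALSE if the trajectory from $x\in X$ has not met $H_s$ by time $\tau$. Its cut is $a=-\sigma x(\tau)$. Let $\mathcal A_1(\tau)$ consist of those $z\in\mathcal A_1$ whose closed loop reaches $H_z$ from every state of $X$ by time $\tau$. This set need not be convex.

**Lemma 1** *The invariance oracle is sound for $\mathcal A_0$, and the timed oracle is sound for $\mathcal A_1(\tau)$, whenever the set in question is nonempty.*

**Proof:** The first claim follows from the definition of $\mathcal A_0$. For the second, take $\sigma=1$, the other case being symmetric. A failed trajectory follows $f^-$ throughout $[0,\tau]$ and has $s'x(\tau)>0$.

Let $z\in\mathcal A_1(\tau)$. If $z'x(0)>0$, this trajectory agrees with the closed loop of $z$ until it meets $H_z$. So in every case $z'x(t)\le0$ for some $t\le\tau$. Along the flow of $f^-$, the function $z'x$ decreases whenever it is positive. Hence $z'x(\tau)\le0$. **QED**

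A hypothesis that passes every invariance test lies in $\mathcal A_1$. One that passes every timed test captures all of $X$ by time $\tau$. Its surface is invariant by the middle line of (1), although the hypothesis need not lie in $\mathcal A_1$.

The rest of this section holds for any inner product on $\Re^n$ and does not use (4).

**Lemma 2** *Let $K$ be a convex cone with nonempty interior, and let $\psi=\Psi(K)$.*

*(a) Every feasible pair satisfies $\psi\le\frac n2\ln\big((|m|^2+\|S\|_F^2)/n\big)-\ln|\det S|$.*

*(b) The minimizer satisfies $S\preceq I$, $\det S=e^{-\psi}$ and $|m|^2\le\min\{n,2\psi\}$.*

*(c) If $M$ has condition number $\chi$, then $\Psi(MK)\le\chi^2\psi$.*

**Proof:** If $(m,S)$ is feasible, so is $(tm,tS)$ for $t>0$. Minimizing over $t$ gives (a). It also shows that the minimizer has $|m|^2+\|S\|_F^2=n$, so its cost is $-\ln\det S$. Shortening a semiaxis that exceeds one would lower the cost, so $S\preceq I$. Together with $J\ge0$, this proves (b).

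For (c), scale $M$ so that its singular values lie in $[1,\chi]$. The ordered semiaxes of $Mm+MSB$ are at least those of $SB$. Shortening them to those of $SB$ gives a feasible pair for $MK$ of cost at most $\frac12\chi^2|m|^2+J(S)$. **QED**

In the next two lemmas the oracle is sound for $\mathcal A$, and the convex cone $K$ generated by $\mathcal A$ has nonempty interior. Thus $K\subset P$ at all times. The first lemma adapts the potential argument of the inscribed ellipsoid method [4] to the cost (3).

**Lemma 3** *The ellipsoid rule fails at most $11\Psi(K)$ times.*

**Proof:** Since $0\le\Psi(P)\le\Psi(K)$, it is enough to show that each failure raises $\Psi(P)$ by at least $1/11$.

Let $(m,S)$ be the minimizer for $P$, and put $G=S^2$. Every ellipsoid in $P$ can be written as $m+Sh+S(I+Y)B$, with $Y$ symmetric and $I+Y\succ0$. Its cost exceeds $\Psi(P)$ by

$$\Delta=m'Sh+\tfrac12h'Gh+\mathrm{tr}(GY)+\tfrac12\mathrm{tr}(GY^2)-\ln\det(I+Y).$$

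For each constraint that is active at $(m,S)$, put $p_i=Sa_i/|Sa_i|$. That constraint reads $1+p_i'h\ge|(I+Y)p_i|$, and so

$$r_i:=p_i'h-p_i'Yp_i\ge0.$$

The problem in $(h,Y)$ is convex and strictly feasible. The Karush–Kuhn–Tucker conditions at $(0,0)$ give $\lambda_i\ge0$ with

$$\sum\lambda_ip_i=Sm,\qquad\sum\lambda_ip_ip_i'=I-G.\tag{5}$$

Hence $m'Sh=\sum\lambda_ir_i+\mathrm{tr}((I-G)Y)$. Put $\zeta=\sum\lambda_ir_i+\frac12h'Gh\ge0$ and $\delta=\|Y\|_F$. Then

$$\Delta\ge\zeta+\mathrm{tr}\,Y-\ln\det(I+Y)\ge\zeta+\delta-\ln(1+\delta).$$

The last step applies the identity $y-\ln(1+y)=y^2\int_0^1t(1+ty)^{-1}dt$ to the eigenvalues $y\le\delta$ of $Y$.

By (5), $\sum\lambda_i(p_i'h)^2\le|h|^2$ and $\sum\lambda_i(p_i'Yp_i)^2\le\sum\lambda_ip_i'Y^2p_i\le\delta^2$. The Cauchy–Schwarz inequality now gives

$$|h|^2=h'Gh+\sum\lambda_i(p_i'h)(r_i+p_i'Yp_i)\le\max\{2,|h|\}\,\zeta+|h|\delta.$$

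Therefore

$$\Delta\ge\delta-\ln(1+\delta)+\min\{1,|h|/2\}\,(|h|-\delta)_+.\tag{6}$$

Apply (6) first to the pair computed by the rule. Since its excess cost is at most $10^{-5}$, it has $\delta<0.005$, and then $\hat m=m+S\hat h$ with $|\hat h|\le0.01$. The next cut satisfies $a'\hat m\le0$. At the first failure, the same statements hold with $\hat m=m=0$.

Now let $(h,Y)$ describe the minimizer for the updated cone. The new constraint gives

$$(Sa)'(h-\hat h)\ge|(I+Y)Sa|\ge(1-\delta)|Sa|,$$

so $|h|\ge0.99-\delta$. If $\delta\le0.495$, then (6) is at least

$$\delta-\ln(1+\delta)+\tfrac12(0.99-\delta)(0.99-2\delta),$$

which decreases on $[0,0.495]$. If $\delta>0.495$, the first two terms of (6) suffice. In both cases $\Delta\ge0.495-\ln1.495>1/11$. **QED**

Two published facts are needed next. If $\xi$ is a nonzero linear function of a random vector with a log-concave density, then $\Pr(\xi\ge\mathbb E\xi)\ge1/e$, and the density of $\xi$ is at most $1/\mathrm{sd}(\xi)$ [12]. As observed in [13], it follows that

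$$\Pr\big(\xi\ge\mathbb E\xi+\rho\,\mathrm{sd}(\xi)\big)\ge1/e-\rho\qquad(\rho\ge0).\tag{7}$$

Šidák's inequality [14] states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of the measures of the slabs.

**Lemma 4** *Let $\psi=\Psi(K)$, and for $k\ge1$ let $\pi_k=\gamma([-k,k])$. The centroid rule fails at most*

$$\frac{\psi+\min\{\psi,n/2\}+n\ln k}{\ln\big(\pi_k/(1-e^{-1})\big)}\tag{8}$$

*times. For $k=1$ this is at most $26\psi$.*

**Proof:** By (7) with $\rho=0$, after $T$ failures $\gamma(P)\le(1-e^{-1})^T$.

Let $(m,S)$ be the minimizer for $K$, and let $Q=\{z:|a_t'z|\le|Sa_t|,\ t\le T\}$. Since $a_t'm\ge|Sa_t|$, we have $m+Q\subset P$. The symmetry of $Q$ gives

$$\gamma(m+Q)=e^{-|m|^2/2}\int_Q\cosh(m'z)\,d\gamma\ge e^{-|m|^2/2}\gamma(Q).$$

By Lemma 2(b), the density of $\gamma$ is at least $e^{-\psi}k^{-n}$ times that of $N(0,S^2/k^2)$. Under the latter law, each of the $T$ slabs has probability $\pi_k$. Šidák's inequality yields

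$$(1-e^{-1})^T\ge e^{-|m|^2/2-\psi}\,k^{-n}\pi_k^T.$$

With Lemma 2(b), this is (8). Finally, $\ln(\pi_1/(1-e^{-1}))>1/13$. **QED**

## 4 Convergence and Complexity

**Definition 2** *The* **section** *of $\mathcal A\subset C_0\setminus\{0\}$ is the closure of $\{y/(ds_0):(s_0,y)\in\mathcal A\}$, a subset of $B\subset\Re^d$. The* **enclosing volume** *of $\mathcal A$ is the least volume of an ellipsoid containing its section, divided by the volume of $B$.*

All cones are thus measured in one hyperplane, whereas [1] measures each cone orthogonally to its own axis. The remark after Theorem 2 compares the two conventions.

**Theorem 1** *Suppose that the oracle is sound for a set $\mathcal A\subset C_0\setminus\{0\}$ of enclosing volume at least $\epsilon>0$. For every sequence of experiments, the ellipsoid rule fails at most*

$$11(\Lambda+1)=11\left(\ln\epsilon^{-1}+\frac n2\ln\big(1+6\ln\epsilon^{-1}\big)+1\right)$$

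*times. The centroid rule fails at most $26(\Lambda+1)$ times. As $\epsilon\to0$, uniformly in $n$, it fails at most $(\kappa+o(1))\Lambda$ times, where $\kappa=1/\ln\frac{e}{e-1}<2.19$.*

**Proof:** Since $\Lambda$ decreases with $\epsilon$, assume that the enclosing volume equals $\epsilon$. Let $c+EB$, with $E\succ0$ and $\det E=\epsilon$, be the smallest ellipsoid containing the section. John's theorem [15] supplies two facts. The section carries a probability measure with mean $c$ and covariance $E^2/d$, and its convex hull contains $c+EB/d$.

This measure is supported in $B$, so $|c|^2+\mathrm{tr}(E^2)/d\le1$. The inequality of the means gives $\mathrm{tr}(E^2)/d\ge\epsilon^{2/d}\ge1-2L/d$. Hence

$$|c|^2\le2L/d,\qquad\mathrm{tr}(E^2)\le d.\tag{9}$$

Let $K$ be the convex cone generated by $\mathcal A$. In the coordinates (4), $\overline K$ contains $(1,dc+Ev)$ for all $|v|\le1$. It therefore contains the image of the cone $\{(t,v):|v|\le t\}$ under

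$$M=\begin{pmatrix}1&0\\ dc&E\end{pmatrix}.$$

That cone contains $\sqrt2e_0+B$, so the pair $(\sqrt2Me_0,M)$ is feasible for $K$. We have $\det M=\epsilon$, and (9) gives

$$|\sqrt2Me_0|^2+\|M\|_F^2=3(1+d^2|c|^2)+\mathrm{tr}(E^2)\le n+2+6dL.$$

By Lemma 2(a),

$$\Psi(K)\le L+\frac n2\ln\big((1+2/n)(1+6L)\big)\le\Lambda+1.$$

Lemmas 3 and 4 give the first two bounds. As $L\to\infty$, the ratio $n/\Lambda$ tends to zero uniformly in $n$. Dividing (8) by $\Lambda$, and letting first $L$ and then $k$ tend to infinity, gives the third. **QED**

After its last failure, the protocol keeps one hypothesis. If the experiments eventually expose every hypothesis that can fail, this final hypothesis passes all tests. By Lemma 1, the theorem applies to $\mathcal A_1$ for definite plants. For arbitrary plants it applies to the part of $\mathcal A_0$ or $\mathcal A_1(\tau)$ in $C_0$, provided that part has positive enclosing volume.

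The lower bounds concern the invariance oracle. A competing protocol may use all measured data and unlimited computation. The next lemma turns a list of cuts into a plant.

**Lemma 5** *Let $a_1,a_2,\dots$ be a finite or infinite list of vectors such that $\{z:a_i'z>0\text{ for all }i\}$ is nonempty. There is a definite plant for which this set is $\mathcal A_1$. The experiment at $x=is/|s|$ reveals only $i$ and $a_i$, and it fails exactly when $a_i's\le0$.*

**Proof:** Take a locally finite smooth partition of unity $\{\chi_i\}$ on $[0,\infty)$, with $\chi_i(i)=1$ and $\chi_1=1$ on $[0,1]$. Put $f^+(x)=-f^-(x)=\sum_i\chi_i(|x|)a_i$. If all $a_i's$ are positive, then $s\in\mathcal A_0$. At $x=is/|s|$ the velocity is $-a_i$, so $a_i's\le0$ implies $s\notin\mathcal A_1$. **QED**

The next proof uses hidden bits that are revealed one at a time, as in the classical lower bounds [16, 17]. Those arguments use nested boxes. Here the targets must be simplices in order to obtain the term $\frac n2\ln L$.

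**Theorem 2** *For all $n\ge2$ and $0<\epsilon\le1$, there are an integer $N\ge\lfloor\Lambda/56\rfloor$ and a finite family of definite plants with the following properties.*

*(a) Each plant has $\mathcal A_1\subset C_0$, with enclosing volume at least $\epsilon$.*

*(b) Every deterministic protocol can be made to fail $N$ times on some plant of the family.*

*(c) Every randomized protocol can be made to fail at least $N/2$ times in expectation on some fixed plant of the family.*

*If $n$ and $L$ both tend to infinity, one can take $N\ge(1/\ln2-o(1))\Lambda$.*

**Proof:** A plant will be indexed by a string of bits, which determines a full-dimensional polytope $\Pi$ inside the section of $C_0$. Affine inequalities in the section coordinate $w$ correspond to vectors $a\in\Re^n$. The list in Lemma 5 consists of the following, in a fixed order:

- the vector $e_0$, and possibly other *public* inequalities that do not depend on the bits;
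- one inequality for each bit;
- the facets of $\Pi$.

All of these will be nontrivial and valid on $\Pi$, so $\mathcal A_1$ is the cone over the interior of $\Pi$.

A hypothesis that does not strictly satisfy the public inequalities is refuted without revealing anything. Otherwise the experiment will reveal just one new bit, chosen so that the hypothesis fails for at least one of its two values. Suppose this can be done for $N$ rounds. Choosing a failing value each time proves (b). Drawing the bits independently and fairly in advance makes each round fail with probability at least $1/2$, and averaging proves (c).

*First family.* Let $k=\lfloor d(1-\epsilon^2)\rfloor<d$. For $\omega\in\{\pm1\}^k$, let $\Pi$ be the convex hull of the points $\omega_ie_i$ for $i\le k$ and $\pm e_j$ for $k<j\le d$. Give mass $1/d$ to each point of the first kind and $1/(2d)$ to each of the second. The covariance $\Sigma$ of this measure has $\det(d\Sigma)=1-k/d\ge\epsilon^2$.

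An ellipsoid $c+EB\supset\Pi$ satisfies $\mathrm{tr}(E^{-2}\Sigma)\le1$. By the inequality of the means, $\det E^2\ge\det(d\Sigma)$, which proves (a). The inequality for bit $i$ is $\omega_iw_i\ge0$, and no $w$ satisfies both versions strictly. This gives $\lfloor d(1-\epsilon^2)\rfloor$ rounds.

*Second family.* Define $\varrho\ge1$ by

$$\varrho^2=1+d(\epsilon^{-2/d}-1).$$

By a similarity, identify the section of $C_0$ with the ball of squared radius $nd\,\epsilon^{-2/d}$ in $Z=\{w\in\Re^n:\sum w_i=0\}$. For $\theta\in Z$ with $\max_i|\theta_i|\le\varrho-1$, put

$$\Pi=\{w\in Z:\ w_i-\theta_i+1\ge0\text{ for all }i\}.$$

This is a regular simplex of circumradius $\sqrt{nd}$. Its vertices have squared norms

$$|\theta|^2+2n\theta_i+nd\le n(d+\varrho^2-1)=nd\,\epsilon^{-2/d}.$$

So $\Pi$ lies in the ball and has enclosing volume $\epsilon$.

Fix an integer $b$ with $2\le b\le n$, and put

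$$g=\lfloor n/b\rfloor,\qquad W=2b^2,\qquad k=\lfloor\log_2(\varrho/(2W))\rfloor.$$

Assume $k\ge1$. Form $g$ disjoint blocks of $b$ coordinates, and mark one coordinate $*$ in each. Set $\xi_*=0$. For each other coordinate $i$ of a block, let $\xi_i$ be $2W$ times a hidden $k$-bit integer, so that $0\le\xi_i\le\varrho-1$. Let $\theta_i$ be $\xi_i$ minus the average of $\xi$ over its block, and let $\theta_i=0$ outside the blocks.

For a block, write $\ell=\sum(w_j+1)=\sum(w_j-\theta_j+1)$, with the sums taken over that block. On $\Pi$ all terms of the second sum are nonnegative, so

$$|w_i-w_*-\xi_i|\le\ell.\tag{10}$$

The public inequalities are $\ell\ge0$ for each block and $w_j+1\ge0$ for each coordinate outside the blocks. Their left sides add up to $n$.

The bits of $\xi_i$ are revealed from the most significant down. Those already revealed determine a number $\mu$ such that the next bit decides between $\xi_i\ge\mu+W$ and $\xi_i\le\mu-W$. By (10), the corresponding inequality

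$$\pm(w_i-w_*-\mu)+\ell-W\ge0$$

is valid on $\Pi$. It is the inequality assigned to that bit. If $\ell\le W$ at the hypothesis, the two versions cannot both hold strictly.

As long as fewer than $N_b=(1-1/b)\,g\,(b-1)\,k$ bits have been revealed, more than $g/b\ge n/W$ blocks still contain hidden bits. If the hypothesis satisfies the public inequalities, one of these blocks has $\ell\le W$. This gives at least $N_b$ rounds.

*Counting.* If $\varrho\ge2^{10}$, then $N_2\ge\frac d4(\log_2\varrho-5)\ge\frac d8\ln\varrho$. Otherwise $\ln\varrho\le\min\{L,7\}$, because $\varrho\le\epsilon^{-1}$ by Bernoulli's inequality. Since $1-e^{-2L}\ge\frac18\min\{L,7\}$, the first family then gives at least $\lfloor\frac d8\ln\varrho\rfloor$ rounds. Also $\varrho^2\ge\max\{e^{2L/d},1+2L\}$, so

$$\Lambda\le L+3d\ln(1+2L)\le7d\ln\varrho.$$

Hence $N\ge\lfloor\Lambda/56\rfloor$.

Finally, let $n,L\to\infty$. For fixed $b$ we have $N_b\sim(1-1/b)^2d\log_2\varrho$. Moreover,

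$$d\ln\varrho=L+\frac d2\ln\big(1+(d-1)(1-e^{-2L/d})\big)=L+\frac d2\ln\min\{L,d\}+O(d).$$

If $L>d$, then $d\ln(L/d)\le\sqrt{dL}\le(L+d\ln d)/(2\sqrt{\ln d})=o(\Lambda)$. Thus $d\ln\varrho\sim\Lambda$ in all cases. Since $b$ is arbitrary, the last claim follows. **QED**

**Remark.** Consider an ellipsoidal cone $z'Rz\le(u'z)^2$, where $|u|=1$, $Ru=0$, and $R\succ0$ on $u^\perp$. Its volume in [1] is $(\det R)^{-1/2}$, the determinant being taken on $u^\perp$. A bounded section by a hyperplane $e'z=1$, $|e|=1$, has normalized volume $(\det R)^{-1/2}((e'u)^2-e'R^{+}e)^{-n/2}$, which is at least as large. So the $\epsilon$ of [1] is at most the enclosing volume, and Theorem 1 holds with that $\epsilon$ too.

Theorem 2 also transfers when $n\ge3$. Use coordinates in which $C_0=\{|y|\le s_0\}$, which has volume one in the sense of [1]. Each polytope above carries a measure with $\Sigma\preceq I/d$ and $\det(d\Sigma)\ge\epsilon^2$; in the second family it is the uniform measure on the vertices. As in (9), its mean has $|c|^2\le2L/d$. The second moment matrix $F$ of $(1,w)$ then satisfies $\det F=\det\Sigma$ and $F\preceq(1+2|c|^2)I$. Every enclosing cone has $\mathrm{tr}(RF)\le u'Fu$. The inequality of the means and Fischer's determinant inequality give

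$$1/\det R\ge d^d\det F/(u'Fu)^n\ge\epsilon^8.$$

These targets therefore have volume at least $\epsilon^4$ in the sense of [1]. Replacing $\epsilon$ by $\epsilon^4$ multiplies $\Lambda$ by at most four.

Theorem 2 concerns the hardest targets of a given enclosing volume. The next theorem shows that $\Psi$ is a lower bound for every shape. It holds for any inner product.

**Theorem 3** *Let $K\ne\Re^n$ be a nonempty open convex cone, and let $0<\eta\le1$. Take any deterministic protocol, which may know $K$. There are a shear $M=I+vu'$, with $|u|=1$, $v\perp u$ and $|v|\le\eta$, and a definite plant with $MK\subset\mathcal A_1\subset M\overline K$, on which the protocol can be made to fail $\lfloor\eta^2\Psi(K)/80\rfloor$ times.*

**Proof:** Put $\psi=\Psi(K)$ and $T=\lfloor\eta^2\psi/80\rfloor$. We may assume $T\ge1$, so $\psi\ge80$. Let $(m_*,S_*)$ be the minimizer for $K$. Then $m_*\in K$, so $m_*\ne0$. Put $u=m_*/|m_*|$.

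For each feasible pair with $S\succ0$, first-order optimality and the convexity of $J$ give

$$m_*'(m-m_*)+J(S)-J(S_*)\ge0.$$

Taking $(m,S)=(m_*+z,S_*)$ shows that $u'z\ge0$ on $K$. Since $K$ is open, this inequality is strict. For a general feasible pair with $S\succ0$, we obtain

$$\psi\le m_*'m-\tfrac12|m_*|^2+J(S)\le\tfrac12(u'm)^2+J(S).\tag{11}$$

Thus only the component of the center along $u$ needs to be controlled.

Put $\rho=0.23$, $\beta=1/(\rho\sqrt\psi)$, and $M_\theta=I+\beta\theta u'$ for $\theta\in u^\perp$. We construct closed convex sets $\Theta_t\subset u^\perp$, starting from $\Theta_0=u^\perp$, with two properties. First, $\gamma(\Theta_t)\ge e^{-2t}$. Second, the first $t$ cuts are positive on $M_\theta K$ for every $\theta\in\Theta_t$.

Let $\bar\theta$ and $V^2$, with $V\succ0$ on $u^\perp$, be the mean and covariance of $\gamma$ conditioned on $\Theta_t$. The relative entropy of this law with respect to $\gamma$ is $-\ln\gamma(\Theta_t)$. Since a Gaussian maximizes entropy for a given covariance,

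$$\tfrac12|\bar\theta|^2+J(V)\le-\ln\gamma(\Theta_t)\le2t.\tag{12}$$

Let $t<T$, and let $s$ be the next hypothesis. If $u's\le0$, return the cut $u$ and keep $\Theta_t$. Otherwise scale $s$ so that $u's=1$. We claim that

$$s-\beta\theta^\circ\notin K\quad\text{for some }\theta^\circ\in\bar\theta+\rho VB,\tag{13}$$

where $B$ is the unit ball of $u^\perp$.

If not, multiplying by $\sqrt\psi$ shows that $\sqrt\psi(s-\beta\bar\theta)+VB\subset K$. Since $u\in K$, adding the segment from $0$ to $2u$ keeps this set in $K$. Hence the pair

$$m=\sqrt\psi(s-\beta\bar\theta)+u,\qquad S=V\oplus1\ \text{ on }u^\perp\oplus\Re u$$

is feasible for $K$. Now (11) and (12) give

$$\psi\le\tfrac12(\sqrt\psi+1)^2+2t\le0.62\psi+\psi/40.$$

This contradiction proves (13).

By separation, there is a vector $b$ that is positive on $K$ and satisfies $b'(s-\beta\theta^\circ)\le0$. It is not a multiple of $u$, because $u'(s-\beta\theta^\circ)=1$. Return the cut $a$ and update $\Theta_t$ according to

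$$a=b-\beta(b'\theta^\circ)u,\qquad\Theta_{t+1}=\{\theta\in\Theta_t:b'\theta\ge b'\theta^\circ\}.$$

Then $a's\le0$. For $\theta\in\Theta_{t+1}$ and $z\in K$,

$$a'M_\theta z=b'z+\beta(u'z)(b'\theta-b'\theta^\circ)>0.$$

The threshold $b'\theta^\circ$ exceeds the conditional mean of $b'\theta$ by at most $\rho$ standard deviations. By (7), the conditional measure of $\Theta_{t+1}$ is at least $e^{-1}-0.23>e^{-2}$. Both properties are therefore preserved.

After $T$ rounds, take $M=M_{\bar\theta}$, where $\bar\theta\in\Theta_T$ is the final conditional mean. By (12),

$$|\beta\bar\theta|\le\frac{2\sqrt T}{\rho\sqrt\psi}\le\eta.$$

Apply Lemma 5 to the $T$ cuts, followed by a dense sequence of unit vectors in the dual cone of $MK$. The resulting plant has $MK\subset\mathcal A_1\subset M\overline K$, and it reproduces all $T$ failures. **QED**

**Corollary 1** *Let $K\ne\Re^n$ be a nonempty open convex cone. Consider the definite plants for which $\mathcal A_1$ has interior $MK$, for some $M$ of condition number at most two. Let $N(K)$ be the least worst-case number of failed invariance queries that a deterministic protocol can guarantee on this class. Then*

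$$\lfloor\Psi(K)/160\rfloor\le N(K)\le44\,\Psi(K).$$

*The ellipsoid rule, run in the given inner product without rescaling, meets the upper bound without knowing $K$.*

**Proof:** A shear with $|v|\le1/\sqrt2$ has singular values between $1/\sqrt2$ and $\sqrt2$, so Theorem 3 gives the lower bound. Lemmas 1, 2(c) and 3 give the upper bound. **QED**

The value of $\Psi$ can be much smaller than the bounds based on volume or radius. Let $K$ be any rotation of the cone

$$y_1^2/r^2+y_2^2+\dots+y_d^2<s_0^2,\qquad s_0>0,$$

with $r=n^{-1/2}$. Its Gaussian measure is at most $e^{-n/4}$, and a ball in $K$ centered at a unit vector has radius at most $r$. The volume and radius bounds are therefore of order at least $n$. Yet the pair $(\sqrt2e_0,\mathrm{diag}(1,r,1,\dots,1))$ shows that $\Psi(K)\le1+\frac12\ln n$.

Corollary 1 would be false if $M$ were restricted to rotations. Take $K=\{s:s_i+\frac1n\sum_js_j>0\text{ for all }i\}$. Its facet normals have positive inner products, so for any rotation of $K$ the first cut is itself a correct hypothesis. But $K$ is the image of the orthant under a map of condition number two, and the orthant has $\Psi=\frac n2\ln2$. Hence $\Psi(K)\ge\frac n8\ln2$.

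## 5 Example: A Plant with Unsound Cuts

Suppose that an invariance test fails at a state with $s'x>0$. A vector $z\in\mathcal A_1$ must satisfy $z'\dot x<0$ if $z'x>0$, but nothing is required of it if $z'x\le0$. The failure therefore excludes only a wedge. The following example shows that this matters already in the plane.

**Proposition 1** *Let $n=2$ and $N\ge2$, and allow experiments at arbitrary states. For every deterministic protocol there is a smooth plant, with $\mathcal A_1\subset C_0$ of enclosing volume at least $1/(2N)$, on which the protocol can be made to fail $N-1$ invariance queries.*

**Proof:** For $0\le j<N$, put

$$\alpha_j=-1+\frac{2j}N,\qquad x_j=\Big(\frac1{2N}-\alpha_j,\ 1\Big),\qquad v_j=\Big(\alpha_j+\frac2N,\ -1\Big).$$

Fix an index $j^*$. Let $f^+=e_0$, and let $f^-=-e_0$ outside finitely many disjoint discs of radius $1/(4N)$. In each disc, $f^-$ is a smooth convex combination of $-e_0$ and a prescribed value, which it takes at the center. The centers are the $x_j$ with $j\ne j^*$, where the value is $v_j$, together with $(2,0)$ and $(3,0)$, where the values are $(-1,1)$ and $(-1,-1)$.

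The field $f^+$ refutes every $s$ with $s_0\le0$. The last two discs refute $s=(1,w)$ exactly when $|w|\ge1$. Thus $\mathcal A_1\subset C_0$.

For $j\ne j^*$, the experiment at $x_j$ refutes every $w\in[\alpha_j,\alpha_j+2/N]$. If $|w|<1$, a failure anywhere in that disc requires both $s'x>0$ and $s'v_j\ge0$. These imply $\alpha_j-1/N<w\le\alpha_j+2/N$. So $\mathcal A_1$ contains $(1,w)$ for all $w\in(\alpha_{j^*},\alpha_{j^*}+1/N)$, which gives the volume bound.

Now refute each hypothesis as just described, before choosing $j^*$. Each round uses at most one index $j$. After $N-1$ rounds some index is unused, and it serves as $j^*$. **QED**

In the normalization of [1], this target has volume at least $1/(4N)$. Theorem 3 of [1] would then allow only $2\ln(4N)$ failures, which is less than $N-1$ for $N\ge9$. With unrestricted experiments, that theorem therefore needs an additional hypothesis such as soundness.

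## 6 Summary

For sound oracles, the bound $2(n-1)\ln\epsilon^{-1}$ has been replaced by one of order $1+\ln\epsilon^{-1}+n\ln(1+\ln\epsilon^{-1})$. This order is optimal, up to the additive constant, for all $n$ and $\epsilon$, even among randomized protocols. For deterministic protocols, the quantity $\Psi$ determines the complexity of every open convex target cone, up to absolute constants and a linear distortion of condition number two.

Two questions are left open. One is the exact leading constant in front of $\Lambda$. The other is whether Theorem 3 extends to randomized protocols facing a plant that is fixed in advance.
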